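# When must a distribution-free confidence interval for a quantile be a pair of order statistics?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a nonrandomized, permutation-invariant confidence interval that covers one fixed quantile with the same probability, strictly between 0 and 1, under every continuous distribution. Its endpoints are shown to be two fixed order statistics almost surely, provided that the interval is one-sided, equal-tailed or unbiased, or that the order of the quantile is transcendental. Some proviso is needed: every rational order admits two-sided counterexamples at infinitely many sample sizes. The endpoints need only be measurable, and the proof combines Ramsey's theorem with Descartes' rule of signs.

*Keywords:* Quantile intervals; Order statistics; Distribution-free confidence intervals; Median-unbiased estimators; Strongly-consistent estimators; Ramsey's theorem

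## 1. Introduction

This note concerns a converse to the standard construction of confidence intervals for a quantile. Let $X_1,\dots,X_n$ be iid with unknown distribution $F$, and fix $\beta\in(0,1)$. The object to be estimated is the quantile interval $I_\beta(F)=[q_F(\beta),Q_F(\beta)]$, where

$$q_F(\beta)=\inf\{x:F(x)\ge\beta\},\qquad Q_F(\beta)=\sup\{x:F(x)\le\beta\}.$$

An *interval estimator* is a random interval $I=[L,U]$, where $L\le U$ are Borel functions of the sample with values in $[-\infty,\infty]$. No auxiliary randomization is allowed.

Write $X_{1:n}\le\dots\le X_{n:n}$ for the order statistics, and put $X_{0:n}=-\infty$ and $X_{n+1:n}=\infty$. For $0\le r<s\le n+1$ and every continuous $F$,

$$P_F\big([X_{r:n},X_{s:n}]\supset I_\beta(F)\big)=\sum_{j=r}^{s-1}\binom nj\beta^j(1-\beta)^{n-j},\tag{1}$$

and for arbitrary $F$ the right side is a lower bound (Thompson, 1936; Scheffé and Tukey, 1945). Gilat and Hill (1996) chose $r$ and $s$ as functions of $n$ so that these intervals are *strongly consistent*, that is, converge as sets to $I_\beta(F)$ almost surely. They list four further desirable properties of an estimator:

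- *permutation-invariant* (a symmetric function of the observations);
- *linear* (equivariant under changes of location and scale);
- *sample-ranged* (contained in $[X_{1:n},X_{n:n}]$);
- *distribution-free* (requiring no knowledge of $F$).

Gilat and Hill observe that these properties are logically independent and that each involves only a single $\beta$. By (1), however, their intervals are distribution-free in the following stronger, classical sense, which is the one used from here on.

**Definition.** An interval estimator $I$ is *distribution-free at $\beta$*, with *coefficient* $c\in(0,1)$, if

$$P_F(I\supset I_\beta(F))=c\quad\text{for all continuous }F.\tag{2}$$

It is an *order-statistic interval* if there are fixed $r<s$ such that $I=[X_{r:n},X_{s:n}]$ a.s. under every continuous $F$.

Is every permutation-invariant solution of (2) an order-statistic interval? If so, two of the four properties determine the form of the estimator. Linearity and, for bounded intervals, the sample-range property then follow, up to null sets.

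The closest earlier result is that of Robbins (1944): a *continuous* symmetric statistic $T$ for which the *whole law* of $F(T)$ is free of $F$ must be an order statistic. The hypothesis on the law says that the coverage probability of $[T,\infty)$ is constant at every $\beta$ simultaneously. Continuity is a real restriction as well. It excludes rules that let the data select the ranks, such as taking the shorter of two candidate intervals. Another known route to order statistics is to postulate equivariance under all increasing transformations (Uhlmann, 1963; see Zieliński, 2004). That is a condition on the estimator itself, whereas (2) restricts only one probability.

The usual completeness argument does not settle the question. The distributions with $F(\theta)=\beta$ form an incomplete family, with a large space of symmetric unbiased estimators of zero (Hoeffding, 1977). The issue is whether that space contains the difference between the coverage indicators of two intervals.

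The main purpose of this note is to show that the answer is affirmative for one-sided, equal-tailed and unbiased intervals, at every $\beta$ and with no continuity assumption. For general two-sided intervals it depends on the arithmetic nature of $\beta$. It is affirmative when $\beta$ is transcendental, and negative, for suitable $n$, when $\beta$ is rational. Two values of $\beta$ always suffice.

## 2. Main theorem and examples

The possible exceptions come from coincidences between sums of the form (1).

**Definition.** A *run* in $\{0,\dots,N\}$ is a set $A$ of consecutive integers, possibly empty. Put

$$p_{N,A}(t)=\sum_{j\in A}\binom Nj t^j(1-t)^{N-j}.$$

Let $E_n$ be the set of $t\in(0,1)$ such that $p_{N,A}(t)=p_{N,A'}(t)$ for some $N\le n$ and some distinct runs $A,A'$ in $\{0,\dots,N\}$.

The differences $p_{N,A}-p_{N,A'}$ are nonzero polynomials with integer coefficients, so $E_n$ is a finite set of algebraic numbers.

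**Example 2.1.** Let $\beta=\frac12$ and $n=4$, and let $J$ be the number of negative observations. Take

$$I=[X_{3:4},X_{4:4}]\ \text{ if }J=1,\qquad I=[X_{2:4},X_{4:4}]\ \text{ if }J=2,\qquad I=[X_{2:4},X_{3:4}]\ \text{ otherwise.}$$

If $F$ is continuous and $u=\min\{2F(0),1\}$, the probability of covering the median interval is

$$\tfrac6{16}\big(1-2u(1-u)\big)+\tfrac4{16}\cdot3u(1-u)=\tfrac38 .$$

Thus $I$ is distribution-free at $\frac12$, although its ranks depend on the data.

**Theorem 1.** *Fix $n\ge1$ and $\beta\in(0,1)$. Let $I=[L,U]$ be permutation-invariant and distribution-free at $\beta$, with coefficient $c$. Then $c$ is one of the sums in* (1). *Under every continuous $F$, almost surely either $L=U$ or each finite endpoint of $I$ is an observation.*

*Moreover, $I$ is an order-statistic interval if any one of the following holds:*

(i) *$P_F(L\le q_F(\beta))$ is the same for all continuous $F$, as is the case when $I$ is one-sided or equal-tailed;*

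(ii) *$I$ is unbiased, that is, $P_F(\theta\in I)\le c$ for all continuous $F$ and all $\theta\notin I_\beta(F)$;*

(iii) *$I$ is also distribution-free at some $\beta'\ne\beta$;*

(iv) *for arbitrary, possibly discontinuous, $F$, the probability $P_F(I\supset I_\beta(F))$ depends only on the two numbers $F(q_F(\beta))$ and $F(Q_F(\beta)-)$;*

(v) *$\beta\notin E_n$, as is the case when $\beta$ is transcendental.*

*On the other hand, for each rational $\beta\in(0,1)$ and infinitely many $n$, there is a permutation-invariant, sample-ranged estimator which is distribution-free at $\beta$ and is not an order-statistic interval.*

**Remarks.** Every order-statistic interval other than the whole line satisfies (2), (i), (iii) and (iv), so each of these three cases is a characterization. In case (ii) with $\beta=\frac12$, differentiating (1) shows that $r+s=n+1$.

The first assertion needs none of (i)–(v). For the median and the quartiles the sums in (1) are dyadic rationals. Hence no nonrandomized permutation-invariant interval for these quantiles, of any form or sample size, has coverage exactly 95% for all continuous $F$. The need for randomization is familiar for the usual intervals (e.g., Paul and Kuchibhotla, 2024, Remark 2). Interpolated order statistics attain other coefficients approximately, under smoothness assumptions (Hettmansperger and Sheather, 1986; Goldman and Kaplan, 2017).

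The estimator in Example 2.1 gives the origin a special role. The next example shows that equivariance under translations does not remove the exceptions.

**Example 2.2.** Let $\beta=\frac12$ and $n=5$. For $y<z$ put $g(y,z)=(-1)^{\lfloor\log_{10}(z-y)\rfloor}$. For a sample without ties and $k=2,3$, let $M_k$ be the $k\times(5-k)$ matrix with entries $g(X_{i:5},X_{j:5})$, $i\le k<j$. Set

$$L=\begin{cases}X_{2:5}&\text{if }\operatorname{rank}M_2=1,\\ X_{3:5}&\text{otherwise,}\end{cases}\qquad U=\begin{cases}X_{4:5}&\text{if }\operatorname{rank}M_3=2,\\ X_{3:5}&\text{otherwise.}\end{cases}$$

For a sample with ties set $L=U=X_{3:5}$. This estimator is equivariant under all translations and under multiplication by powers of 10.

Let $F$ be continuous, and let $K$ count the observations below the median interval. Let $p$ be the probability that the $2\times2$ matrix $(g(y_i,z_j))$ is nonsingular, when $y_1,y_2$ are drawn independently from the lower half of $F$ and $z_1,z_2$ from the upper half. A $2\times3$ or $3\times2$ matrix of signs with rank 2 has exactly two nonsingular $2\times2$ submatrices. Therefore $P(\operatorname{rank}M_k=2\mid K=k)=\frac32p$ for $k=2,3$, and the coverage probability is

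$$\tfrac{10}{32}\left(1-\tfrac32p\right)+\tfrac{10}{32}\cdot\tfrac32p=\tfrac5{16}.$$

Both ranks occur on open sets of samples, so $I$ is not an order-statistic interval.

**Example 2.3.** Permutation invariance cannot be dropped. For $n\ge3$, let $I=[X_{R:n},X_{n:n}]$, where $R=1$ if $X_1<X_2$ and $R=2$ otherwise. For continuous $F$, the index $R$ is independent of the order statistics. So $I$ is distribution-free at every $\beta$ and satisfies (i).

The one-sided case has a consequence for point estimation.

**Corollary 2.4.** *Let $T$ be a real-valued, nonrandomized, permutation-invariant statistic such that*

$$P_F(T\le q_F(\beta))\ge\tfrac12\quad\text{and}\quad P_F(T\ge q_F(\beta))\ge\tfrac12$$

*for all continuous, strictly increasing $F$. Then there is a fixed $r$ such that $T=X_{r:n}$ a.s. under every continuous $F$. If $\beta$ is rational, then $\beta=\frac12$, $n$ is odd and $T$ is the sample median.*

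In the cases covered by Theorem 1, strong consistency can be read off from the confidence coefficients. For order statistics this is a classical use of the law of the iterated logarithm (cf. Feldman and Tucker, 1966).

**Corollary 2.5.** *For each $n$, let $I_n$ be permutation-invariant and distribution-free at $\beta$ with coefficient $1-\alpha_n$, and let it satisfy one of* (i)–(v). *Suppose that the length of $I_n$ tends to 0 in probability under the uniform distribution on $[0,1]$. Let $F$ be continuous and let $0<\varepsilon<1$.*

(a) *If $\alpha_n\le(\log n)^{-1-\varepsilon}$ for all large $n$, then $\lim I_n=I_\beta(F)$ a.s.*

(b) *If $\alpha_n\ge(\log n)^{-1+\varepsilon}$ for all large $n$, then a.s. $I_n\not\supset I_\beta(F)$ infinitely often.*

**Remarks.** The exceptional intervals are not classified here. Those constructed below have small coefficients, equal to a single binomial probability. It remains open whether exceptions exist with coefficient near 1, with full scale and translation equivariance, or at an irrational algebraic $\beta$.

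## 3. Proof of Theorem 1

Condition (2) will first be converted into an identity for finite sets of points. A given sample is then assembled one point at a time, with the remaining places filled from a set on which the estimator sees only order. The first step adapts the polarization argument of Halmos (1946). Obtaining order-invariance from Ramsey's theorem is a known device in complexity theory (e.g., Yao, 1981).

**Lemma 3.1.** *Let $A\ne A'$ be runs in $\{0,\dots,N\}$. Then $p_{N,A}-p_{N,A'}$ has at most one zero in $(0,1)$, counted with multiplicity. It has none if one run contains the other.*

**Proof.** Divide by $(1-t)^N$ and put $\rho=t/(1-t)$. The resulting polynomial in $\rho$ has positive coefficients on $A\setminus A'$, negative coefficients on $A'\setminus A$, and no others. If the runs are nested, the coefficients do not change sign. Otherwise one of these two sets lies entirely to the left of the other, and there is exactly one change. Apply Descartes' rule of signs. $\square$

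Call a Borel function $\phi:\mathbb R\times\mathbb R^n\to\{0,1\}$ an *acceptance function* if $\phi(\theta;x)$ is symmetric in $x$ and each set $\{\theta:\phi(\theta;x)=1\}$ is an interval, possibly empty or unbounded. Samples without ties will be identified with $n$-element sets.

Fix a continuous distribution $\mu$ with support $\mathbb R$. For distributions $G$ on $(-\infty,\theta)$ and $H$ on $(\theta,\infty)$, define the polynomial

$$\pi_{\theta,G,H}(t)=\int\phi(\theta;x)\,d\big(tG+(1-t)H\big)^n(x).$$

Let $\Lambda$ be a linear map from the polynomials of degree at most $n$ into $\mathbb R$ or $\mathbb R^2$. The hypothesis of the next two lemmas is that, for some constant $\kappa$,

$$\Lambda\pi_{\theta,G,H}=\kappa\tag{3}$$

for $\mu$-almost every $\theta$ and all $G,H$ equivalent to $\mu$ on their respective half-lines. By continuity in total variation, (3) then holds at the same values of $\theta$ for all $G,H\ll\mu$ on these half-lines.

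For points $y_i<\theta<z_i$, $i=1,\dots,n$, put

$$C_{\theta,y,z}(t)=\sum_{T\subset\{1,\dots,n\}}t^{|T|}(1-t)^{n-|T|}\,\phi\big(\theta;\{y_i:i\in T\}\cup\{z_i:i\notin T\}\big).\tag{4}$$

**Lemma 3.2.** *Suppose that* (3) *holds, and let $\xi_1,\xi_2,\dots$ be iid with distribution $\mu$. Almost surely the $\xi_i$ are distinct, the set $Z=\{\xi_1,\xi_2,\dots\}$ is dense, and*

$$\Lambda C_{\theta,y,z}=\kappa\tag{5}$$

*for every choice of $2n+1$ distinct points $y_i<\theta<z_i$ in $Z$.*

**Proof.** Fix a $\theta$ at which (3) holds. Apply (3) to mixtures $G=\sum_{i=1}^n\lambda_iG_i$ and $H=\sum_{i=1}^n\lambda_iH_i$, where $G_i,H_i\ll\mu$. The left side is a homogeneous polynomial of degree $n$ in $\lambda_1,\dots,\lambda_n$. It agrees with $\kappa(\sum\lambda_i)^n$ on the simplex, and hence identically. Comparing coefficients of $\lambda_1\cdots\lambda_n$ and using the symmetry of $\phi$ gives

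$$\int\Lambda C_{\theta,y,z}\prod_{i=1}^n dG_i(y_i)\,dH_i(z_i)=\kappa .$$

Each $G_i$ and $H_i$ may be taken to be $\mu$ conditioned on any subset of its half-line of positive measure. Thus the bounded function $\Lambda C_{\theta,y,z}-\kappa$ integrates to zero over every measurable rectangle, and so vanishes for $\mu^{2n}$-almost all $(y,z)$ with $y_i<\theta<z_i$. By Fubini's theorem, any fixed choice of $2n+1$ different terms of the sequence violates (5) with probability zero. There are countably many choices. The remaining assertions hold because $\mu$ is continuous and has full support. $\square$

The next lemma is the main step. It treats four cases:

(A) $\Lambda p=p(\beta)$, and $\phi$ is nondecreasing in $\theta$;

(B) $\Lambda p=(p(\beta),p'(\beta))$;

(C) $\Lambda p=(p(\beta),p(\beta'))$, where $\beta'\in(0,1)$ and $\beta'\ne\beta$;

(D) $\Lambda p=p(\beta)$, and $\beta\notin E_n$.

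In case (A) only *upper* runs will occur, namely those of the form $\{r,\dots,N\}$ with $0\le r\le N+1$. Any two upper runs are nested. By Lemma 3.1 and the definition of $E_n$, the following holds in all four cases whenever $a+b+N=n$, with the runs restricted to upper runs in case (A):

$$\Lambda\big[t^a(1-t)^b(p_{N,A}-p_{N,A'})\big]=0\quad\Longrightarrow\quad A=A'.\tag{6}$$

**Lemma 3.3.** *Let $\phi$ be an acceptance function satisfying* (3). *Then $\kappa=\Lambda p_{n,A}$ for some run $A$ in $\{0,\dots,n\}$. In case* (A) *there is a unique such upper run, and in cases* (B)–(D) *a unique such run. In these four cases, for $\mu^n$-almost every $x$ and each $k=0,\dots,n$,*

$$\phi(\theta;x)=1_A(k)\quad\text{for a dense set of }\theta\text{ in }(x_{k:n},x_{k+1:n}).\tag{7}$$

**Proof.** Let $Z$ be as in Lemma 3.2 and put $x=\{\xi_1,\dots,\xi_n\}$. By Fubini's theorem, $\mu^n$-almost every $x$ arises in this way. Let $V$ be any nonempty open interval disjoint from $x$.

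For each $S\subset x$, with $N=n-|S|$, and each $i\in\{0,\dots,N\}$, color the subsets $\{w_0<\dots<w_N\}$ of $Z\cap V$ by the value

$$\phi\big(w_i;\,S\cup\{w_j:j\ne i\}\big).\tag{8}$$

Ramsey's theorem (1930) states that if the subsets of a given finite size of an infinite set are finitely colored, then the color is constant on those contained in some infinite subset. Applying it once for each pair $(S,i)$ gives an infinite set $R\subset Z\cap V$ on which (8) depends only on $S$ and $i$. Let $A_S$ be the set of $i\in\{0,\dots,N\}$ for which this value is 1.

Each $A_S$ is a run. To see this, take $w_0<w_1<\dots<w_{2N}$ in $R$, and hold the sample $x'=S\cup\{w_1,w_3,\dots,w_{2N-1}\}$ fixed. Then $1_{A_S}(i)=\phi(w_{2i};x')$, and the set of accepted values is an interval. In case (A) the same formula shows that $A_S$ is an upper run.

Put $A=A_\emptyset$, and fix $2n+1$ distinct points $y_i<\theta<z_i$ in $R$. For these points (4) equals $p_{n,A}$, so (5) gives

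$$\Lambda p_{n,A}=\kappa.\tag{9}$$

This proves the first assertion. Now assume one of (A)–(D). Uniqueness follows from (6) with $a=b=0$. In particular, $A$ does not depend on $Z$, $V$ or $R$.

For $S\subset x$, let $a(S)$ be the number of points of $S$ to the left of $V$. The claim is that

$$A_S=\{i\in\{0,\dots,n-|S|\}:a(S)+i\in A\}.\tag{10}$$

This holds for $S=\emptyset$. Let $S=\{s_1,\dots,s_m\}$, and suppose that it holds for all proper subsets of $S$. Write $a=a(S)$ and $N=n-m$, and let $A'$ be the right side of (10). Then $A'$ is a run, and an upper run in case (A).

For each $j\le m$, replace $y_j$ by $s_j$ if $s_j$ lies to the left of $V$, and replace $z_j$ by $s_j$ otherwise. Let $C$ be the polynomial (4) for the modified points. The sample in the term indexed by $T$ has $|T|$ points to the left of $\theta$, and consists of a subset of $S$ together with points of $R$. If this subset is proper, the induction hypothesis says that $\phi$ takes the value $1_A(|T|)$. Such a term agrees with the corresponding term of

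$$p_{n,A}(t)=\sum_T t^{|T|}(1-t)^{n-|T|}1_A(|T|).$$

In the remaining terms all of $S$ is selected. This fixes the first $m$ choices, which contribute the factor $t^a(1-t)^{m-a}$, and leaves the other $N$ choices free. Therefore

$$C-p_{n,A}=t^a(1-t)^{m-a}\,(p_{N,A_S}-p_{N,A'}).$$

By (5) and (9), $\Lambda$ annihilates the left side. Hence $A_S=A'$ by (6), which proves (10).

Finally take $S=x$, so that $N=0$. Then (10) says that $\phi(\theta;x)=1_A(a(x))$ for $\theta\in R\subset V$. Since $V$ was arbitrary, (7) follows. $\square$

The last lemma supplies the exceptions. Example 2.1 is the case $l=m=2$.

**Lemma 3.4.** *Let $\beta=l/(l+m)$ with integers $l,m\ge2$, and put $k=2l-2$ and $n=k+m$. Let $J$ be the number of negative observations, and define*

$$I=\begin{cases}[X_{k+1:n},X_{k+2:n}]&\text{if }J=l-1,\\ [X_{k:n},X_{k+2:n}]&\text{if }J=l,\\ [X_{k:n},X_{k+1:n}]&\text{otherwise.}\end{cases}$$

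*Then $I$ is distribution-free at $\beta$.*

**Proof.** Let $F$ be continuous, let $K=\#\{i:X_i\le q_F(\beta)\}$, and put $b_j=P(K=j)=\binom nj\beta^j(1-\beta)^{n-j}$. Almost surely no observation falls in $I_\beta(F)$. So $I$ covers $I_\beta(F)$ precisely when either $K=k$ and $J\ne l-1$, or $K=k+1$ and $J\in\{l-1,l\}$.

Given $K=j$, the $j$ smallest observations form an ordered sample from $F$ conditioned on $(-\infty,q_F(\beta)]$. Thus $\min(J,j)$ is binomial with parameters $j$ and $u=\min\{F(0)/\beta,1\}$. Put $v=(u(1-u))^{l-1}$. Since $l-1<k$ and $l<k+1$, the coverage probability is

$$b_k\left(1-\binom{2l-2}{l-1}v\right)+b_{k+1}\binom{2l-1}{l}v .$$

Now

$$\frac{b_{k+1}}{b_k}=\frac{m}{2l-1}\cdot\frac lm=\frac l{2l-1}=\binom{2l-2}{l-1}\Big/\binom{2l-1}{l}.$$

The terms in $v$ cancel, leaving $b_k$. $\square$

**Proof of Theorem 1.** Given a continuous $F_0$, let $\mu$ be the average of $F_0$ and the standard normal distribution. A statement valid $\mu^n$-almost everywhere then holds a.s. under $F_0$. Let $\phi(\theta;x)=1\{L(x)\le\theta\le U(x)\}$.

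For $G,H$ equivalent to $\mu$ on the two sides of $\theta$, the distribution $\beta G+(1-\beta)H$ is continuous and has $\beta$-quantile interval $\{\theta\}$. By (2) and continuity in total variation,

$$\pi_{\theta,G,H}(\beta)=c\quad\text{for every }\theta\text{ and all }G,H\ll\mu.\tag{11}$$

Lemma 3.3 gives $c=p_{n,A}(\beta)$ for a run $A$, which is nonempty because $c>0$. So $c$ is one of the sums in (1).

Next let $\theta<\theta'$ be rational. Let $G$ and $H$ be $\mu$ conditioned on $(-\infty,\theta)$ and on $(\theta',\infty)$, and let $F=\beta G+(1-\beta)H$. Then $I_\beta(F)=[\theta,\theta']$, so (2) and (11) give

$$P_F(\theta\in I,\ \theta'\in I)=P_F(\theta\in I)=P_F(\theta'\in I)=c.$$

Hence, for $\mu^n$-almost every sample avoiding $[\theta,\theta']$, the interval $I$ contains both of $\theta,\theta'$ or neither. This holds simultaneously for all rational pairs. If $L<U$ and a finite endpoint were not an observation, a rational pair lying closely on either side of that endpoint would give a contradiction.

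In each of (ii)–(v), the function $\phi$ satisfies (3) in one of the cases (B)–(D), with $\kappa$ independent of $\mu$:

- Under (ii), $\theta$ is not a $\beta$-quantile of $tG+(1-t)H$ when $t\ne\beta$. So $\pi_{\theta,G,H}$ attains its maximum over $(0,1)$ at $\beta$, and (B) applies with $\kappa=(c,0)$.
- Under (iii), identity (11) and its counterpart at $\beta'$ give (C).
- Under (iv), consider $F=uG+vH+(1-u-v)\delta_\theta$, where $\delta_\theta$ is the point mass at $\theta$, $0<u<\beta$ and $0<v<1-\beta$. Here $I_\beta(F)=\{\theta\}$, $F(\theta)=1-v$ and $F(\theta-)=u$. The coverage probability is a polynomial in $(u,v)$. It does not depend on $\theta,G,H$ on this open rectangle, and therefore does not depend on them anywhere. Setting $(u,v)=(t,1-t)$ shows that $\pi_{\theta,G,H}$ is one fixed polynomial, so (B) applies.
- Under (v), identity (11) gives (D).

Thus (7) holds with a nonempty run $A=\{r,\dots,s-1\}$ which does not depend on $\mu$. For almost every $x$, the closed interval $[L(x),U(x)]$ contains a dense subset of $(x_{r:n},x_{s:n})$ and omits a dense subset of the complement of $[x_{r:n},x_{s:n}]$. It therefore equals $[x_{r:n},x_{s:n}]$.

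Under (i), apply case (A) separately to the nondecreasing acceptance functions $1\{L\le\theta\}$ and $1\{U<\theta\}=1\{L\le\theta\}-\phi$. The first satisfies (3) by (i), and the second by (i) and (11). With the resulting upper runs $\{r,\dots,n\}$ and $\{s,\dots,n\}$, conclusion (7) gives $L=x_{r:n}$ and $U=x_{s:n}$ almost everywhere. Again $r$ and $s$ do not depend on $\mu$, and $r<s$ because $c>0$.

Finally, a rational $\beta$ has infinitely many representations as in Lemma 3.4. The estimator there is permutation-invariant, and it is sample-ranged since $1\le k$ and $k+2\le n$. Under the normal distribution each of its three forms has positive probability, so it is not an order-statistic interval. $\square$

**Remark.** In cases (i), (iii) and (v) it is enough to impose the hypotheses on distributions with log-concave densities. The conclusion then holds for Lebesgue-almost every sample. Indeed, let $f$ be a normal density with $\beta$-quantile $\theta$. Let $g$ be smooth and compactly supported, with integral zero on each side of $\theta$. For small $|\varepsilon|$, the function $f+\varepsilon g$ is a log-concave density with the same quantile. So the polynomial $\varepsilon\mapsto\int\phi(\theta;x)\prod_i(f+\varepsilon g)(x_i)\,dx$ is constant. Such $g$ are $L^1$-dense among the integrable functions with integral zero on each side of $\theta$. Taking $\varepsilon=1$ therefore yields (11) with $\mu$ normal. The same argument applies at $\beta'$ and to $1\{L\le\theta\}$.

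**Proof of Corollary 2.4.** Take $\mu$ as in the proof of Theorem 1. For all but countably many $\theta$, the event $\{T=\theta\}$ is $\mu^n$-null. For these $\theta$ the two inequalities give (3) in case (A), with $\phi=1\{T\le\theta\}$ and $\kappa=\frac12$. By Lemma 3.3, $T=X_{r:n}$ a.s., where

$$\sum_{j=r}^n\binom nj\beta^j(1-\beta)^{n-j}=\tfrac12 .$$

By Nowakowski (2020, Theorem 4.1), this equation has a rational solution $\beta\in(0,1)$ only when $n$ is odd, $r=(n+1)/2$ and $\beta=\frac12$. $\square$

**Proof of Corollary 2.5.** By Theorem 1, $I_n=[X_{r_n:n},X_{s_n:n}]$ a.s. Let $S_n=\#\{i\le n:X_i\le q_F(\beta)\}$. Almost surely, $I_n\supset I_\beta(F)$ if and only if $r_n\le S_n<s_n$. Put $d_n=(2\beta(1-\beta)n\log\log n)^{1/2}$. Two standard facts will be used (Feller, 1968, Sections VII.6 and VIII.5). First, $\limsup|S_n-n\beta|/d_n=1$ a.s. Second, for fixed $h>0$ and either sign,

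$$P\big(\pm(S_n-n\beta)\ge hd_n\big)=(\log n)^{-h^2+o(1)}.\tag{12}$$

For (a), choose $h>0$ with $1<h^2<1+\varepsilon$. By (12), $r_n\le n\beta-hd_n$ and $s_n>n\beta+hd_n$ for large $n$. So a.s. $I_n\supset I_\beta(F)$ eventually. The assumption on lengths gives $s_n-r_n=o(n)$, and hence $r_n/n$ and $s_n/n$ tend to $\beta$. By the Glivenko–Cantelli theorem, a.s. every point outside $I_\beta(F)$ is eventually excluded.

For (b), choose $0<h<h'<1$ with $h^2>1-\varepsilon$. By (12), for each large $n$ either $r_n>n\beta-hd_n$ or $s_n<n\beta+hd_n$. So there is a nonrandom sign $e_n$ such that $e_n(S_n-n\beta)\ge hd_n$ forces a failure to cover. Let $n_j=j^j$. The centered increments of $S$ over the blocks $(n_{j-1},n_j]$ are independent. The $j$th exceeds $h'd_{n_j}$ in the direction $e_{n_j}$ with probability $j^{-h'^2+o(1)}$, so by the Borel–Cantelli lemma this happens infinitely often a.s. Since $S_{n_{j-1}}-n_{j-1}\beta=o(d_{n_j})$ a.s., coverage fails infinitely often. $\square$
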